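\documentclass[a4paper]{article}

\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{notation}[definition]{Notation}

\newcommand\LK{\ensuremath{\mathsf{LK}^p(\mathcal T)}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cP{\mathcal P}
\newcommand\cQ{\mathcal Q}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\UP{\mathsf U_{\cP}}
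\newcommand\WP{\mathsf U_{\cP}^{\downarrow}}
\newcommand\non[1]{{#1}^{\perp}}
\newcommand\FV[1]{\mathsf{FV}(#1)}
\newcommand\lit[2][\cP]{\mathsf{lit}_{#1}(#2)}
\newcommand\seq[1][\cP]{\vdash^{#1}}
\newcommand\inc{\models_{\cT}}
\newcommand\subst[2]{\{#1/#2\}}
\newcommand\rl[3]{(#1)\,\dfrac{#2}{#3}}
\newcommand\Init{\mathsf{Init}}
\newcommand\Store{\mathsf{Store}}
\newcommand\Select{\mathsf{Select}}
\newcommand\Release{\mathsf{Release}}
\newcommand\cut{\mathsf{cut}}

\begin{document}

\title{Countermodels for a sequent calculus with procedure calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give short proofs of the main results of Farooque and
  Graham-Lengrand~\cite{FGL} about \LK, their extension of Liang and
  Miller's focused calculus \textsf{LKF}~\cite{LM09} with calls to a
  theory $\cT$ and on-the-fly polarisation of literals.

  Their completeness theorem says that \LK\ derives the first-order
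  consequences of the lemmas of $\cT$, under two hypotheses: the
  polarisation of literals \emph{does not restrict} $\cT$, and the
  sequent is \emph{safe}. Its proof goes through invertibility,
  repolarisation, instantiation, cut-elimination and a second calculus.

  We replace all of this by one Hintikka-style construction, which
  produces a countermodel from an underivable sequent. It transforms no
  derivation and needs no admissible rule, not even weakening. It gives
  completeness for every polarisation that does not restrict $\cT$,
  without the safety hypothesis.

  The same construction shows that cuts with an unfocused conclusion are
  admissible, and that the polarities of connectives do not affect the
  derivability of an unfocused sequent, as soon as \emph{either} of the
  two hypotheses holds. The cuts of~\cite{FGL} with a focused conclusion
  are recovered under their original hypotheses.

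  The argument is classical: it proves that cuts are admissible, but does
  not provide rewrite rules that reduce them.
\end{abstract}

\tableofcontents
\newpage

\section{\texorpdfstring{\LK}{LKp(T)}: Definitions}
\label{sec:def}

This section recalls the calculus from~\cite{FGL}. We take definitions
from that paper, but assume none of its results.

\begin{definition}[Literals and theories]
  Terms are built from an infinite set of variables and a function
  signature. Predicate symbols come with an arity-preserving involution
  $P\mapsto\non P$, which induces a negation on the expressions
  $P(t_1,\ldots,t_n)$. We fix a set $\cL$ of such expressions, the
  \emph{literals}, closed under negation and under the substitutions
  $\subst tx$.

  A \emph{theory} $\cT$ is given by a predicate $\cA\inc$ on sets of
  literals, read ``$\cA$ is \emph{inconsistent}'', such that (commas
  denote unions):
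  \begin{enumerate}
  \item[(I1)] $l,\non l\inc$;
  \item[(I2)] if $\cA\inc$ and $\cA\subseteq\cB$, then $\cB\inc$;
  \item[(I3)] if $\cA,l\inc$ and $\cA,\non l\inc$, then $\cA\inc$;
  \item[(I4)] if $\cA\inc$, then $\subst tx\cA\inc$.
  \end{enumerate}
  The other sets are \emph{consistent}. A set is \emph{syntactically
  consistent} if it contains no pair $l,\non l$.
\end{definition}

\begin{definition}[Formulae]
  \emph{Formulae}, taken up to renaming of bound variables, are generated
  by
  \[
  A,B\ ::=\ l
  \ \mid\
  \underbrace{A\wedge^+B\mid A\vee^+B\mid\exists xA\mid\top^+\mid\bot^+}
    _{\text{positive connectives}}
  \ \mid\
  \underbrace{A\vee^-B\mid A\wedge^-B\mid\forall xA\mid\bot^-\mid\top^-}
    _{\text{negative connectives}}
  \]
  The negation $\non A$ negates the literals of $A$ and exchanges each
  positive connective with the negative one listed in the same position.
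  The \emph{size} of $A$ counts its occurrences of connectives and
  literals, so it is invariant under substitution. Negation, substitution
  and the set $\FV{\cdot}$ of free variables extend to sets and multisets.
\end{definition}

\begin{definition}[Polarities]
  Let $\cP$ be a syntactically consistent set of literals. A formula is
  \emph{$\cP$-positive} if it belongs to $\cP$ or its main connective is
  positive, and \emph{$\cP$-negative} if its negation is $\cP$-positive.
  The remaining formulae are the \emph{unpolarised} literals, which form
  the set $\UP$. We call $\cP$ a \emph{polarisation set} if $\FV\cP$ is
  finite.
\end{definition}

\begin{definition}[\LK]
  A sequent is either \emph{focused}, $\Gamma\seq{[A]}$, or
  \emph{unfocused}, $\Gamma\seq\Delta$. Here $\cP$ is a polarisation set,
  $\Gamma$ and $\Delta$ are finite multisets of formulae, and each member
  of $\Gamma$ is a literal or is $\cP$-negative. We write $\lit\Gamma$ for
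  the set $\cP\cap\Gamma$. We write $\cP;A$ for $\cP\cup\{A\}$ if
  $A\in\UP$, and for $\cP$ otherwise. The rules are those of
  Figure~\ref{fig:LK}.
\end{definition}

\begin{figure}[ht]
  \small
  \hrule\medskip
  \textsf{Synchronous rules}
  \begin{gather*}
    \rl{\wedge^+}{\Gamma\seq{[A]}\quad\Gamma\seq{[B]}}
       {\Gamma\seq{[A\wedge^+B]}}
    \qquad
    \rl{\vee^+}{\Gamma\seq{[A_i]}}{\Gamma\seq{[A_1\vee^+A_2]}}
    \qquad
    \rl{\exists}{\Gamma\seq{[\subst txA]}}{\Gamma\seq{[\exists xA]}}
    \qquad
    \rl{\top^+}{}{\Gamma\seq{[\top^+]}}
    \\[6pt]
    \rl{\Init_1}{\lit\Gamma,\non l\inc}{\Gamma\seq{[l]}}\ l\in\cP
    \qquad
    \rl{\Release}{\Gamma\seq A}{\Gamma\seq{[A]}}
    \ A\text{ not $\cP$-positive}
  \end{gather*}
  \textsf{Asynchronous rules}
  \begin{gather*}
    \rl{\wedge^-}{\Gamma\seq A,\Delta\quad\Gamma\seq B,\Delta}
       {\Gamma\seq A\wedge^-B,\Delta}
    \qquad
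    \rl{\vee^-}{\Gamma\seq A,B,\Delta}{\Gamma\seq A\vee^-B,\Delta}
    \qquad
    \rl{\forall}{\Gamma\seq A,\Delta}{\Gamma\seq\forall xA,\Delta}
    \ x\notin\FV{\Gamma,\Delta,\cP}
    \\[6pt]
    \rl{\bot^-}{\Gamma\seq\Delta}{\Gamma\seq\bot^-,\Delta}
    \qquad
    \rl{\top^-}{}{\Gamma\seq\top^-,\Delta}
    \qquad
    \rl{\Store}{\Gamma,\non A\seq[\cP;\non A]\Delta}{\Gamma\seq A,\Delta}
    \ A\text{ literal or $\cP$-positive}
  \end{gather*}
  \textsf{Structural rules}
  \[
    \rl{\Select}{\Gamma,\non A\seq{[A]}}{\Gamma,\non A\seq{}}
    \ A\text{ not $\cP$-negative}
    \qquad
    \rl{\Init_2}{\lit\Gamma\inc}{\Gamma\seq{}}
  \]
  \hrule
  \caption{The rules of \LK}
  \label{fig:LK}
\end{figure}

\section{Valuations and countable fragments}
\label{sec:val}

In this section we define truth, and record two standard facts. The first
is Lindenbaum's lemma. The second is needed only if there are uncountably
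many variables or symbols.

\begin{definition}[Valuations]
  A \emph{valuation} is a set $\cM$ of literals that contains exactly one
  of $l$ and $\non l$, for each $l$. \emph{Truth} in $\cM$ is defined by
  induction on size. A literal is true if it belongs to $\cM$; the boolean
  connectives have their usual meaning, whatever their sign; $\forall xA$
  (resp.\ $\exists xA$) is true if $\subst txA$ is true for every (resp.\
  some) term $t$. Thus $\non A$ is true exactly when $A$ is false.

  We say that $\cM$ \emph{refutes} a sequent if all the formulae on its
  left are true, and all those on its right (in focus or not) are false.

  A set of literals is \emph{finitely consistent} if all its finite
  subsets are consistent. A \emph{$\cT$-model} is a finitely consistent
  valuation.
\end{definition}

\begin{lemma}[Extension]\label{lem:ext}
  Every finitely consistent set is contained in a $\cT$-model.
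\end{lemma}
\begin{proof}
  By Zorn's lemma, it is contained in a maximal finitely consistent set
  $\cM$. By (I1), $\cM$ does not contain both $l$ and $\non l$. If it
  contained neither, maximality and (I2) would give a finite
  $\cB\subseteq\cM$ with $\cB,l\inc$ and $\cB,\non l\inc$, so $\cB\inc$ by
  (I3), a contradiction.
\end{proof}

\begin{definition}[Fragments]
  Fix a polarisation set $\cP$. Choose countably many function symbols,
  countably many predicate symbols (closed under negation) and a countably
  infinite set of variables. Let $\cL^c$ be the set of literals written
  with them, and $\cP^c:=\cP\cap\cL^c$. If $\FV{\cP^c}=\FV\cP$, we call
  this language, equipped with the restriction of $\inc$, a \emph{countable
  fragment}.
\end{definition}

\begin{lemma}[Passing to a fragment]\label{lem:frag}
  Finitely many formulae and terms always lie in a countable fragment. A
  proof-tree whose formulae, witnesses and eigenvariables lie in the
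  fragment is a derivation in the fragment, with $\cP^c$ at its root, if
  and only if it is a derivation in the whole language, with $\cP$ at its
  root.
\end{lemma}
\begin{proof}
  For the first claim, also include the symbols of finitely many literals
  of $\cP$ that exhibit all of $\FV\cP$. For the second, the polarisation
  sets at a node are respectively $\cP^c\cup\cA$ and $\cP\cup\cA$, for the
  same $\cA\subseteq\cL^c$. They agree on $\cL^c$ and have the same free
  variables, so the side-conditions coincide.
\end{proof}

\section{Refuting an underivable sequent}
\label{sec:refute}

We now give the construction on which the paper rests. Reading a
countermodel off a failed proof-search is the method of Beth, Hintikka and
Sch\"utte (see~\cite{Smullyan}), and saturating along an enumeration of all
formulae goes back to Lindenbaum and Henkin. Basaldella and
Terui~\cite{BT} use Sch\"utte's method in the polarised setting of ludics.

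Two features of \LK\ need care. First, a focused phase leaves no trace in
the context, and it depends on a polarisation that changes during the
search. We therefore never enter a focused phase, and only record which
foci fail \emph{infinitely often}. Second, a positive literal can fail in
focus without its negation being stored. We declare it false by default,
as in Reiter's closed world assumption~\cite{Reiter}.

\begin{notation}[Default literals]
  For a polarisation set $\cP$ and a set $\cR$ of literals, let
  \[
  \cD_\cP(\cR):=\{\non p\mid p\in\cP\text{ and }\cR\cup\{\non p\}
  \text{ is finitely consistent}\}.
  \]
\end{notation}

\begin{lemma}[Refutation]\label{lem:main}
  Assume that the language is countable and that $\Gamma\seq\Delta$ is
  underivable. Then there is a finitely consistent set $\cR$, with
  $\lit{\Gamma,\non\Delta}\subseteq\cR\subseteq\cP\cup\UP$, such that every
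  valuation containing $\cR\cup\cD_\cP(\cR)$ refutes $\Gamma\seq\Delta$.
\end{lemma}
\begin{proof}
  Enumerate the formulae. Starting from the given sequent $S_0$, we define
  underivable sequents $S_n=(\Gamma_n\seq[\cP_n]\Delta_n)$.
  \begin{itemize}
  \item If $\Delta_n$ is not empty, pick one of its formulae. Some
    asynchronous rule applies to it (with a fresh variable in the case of
    $\forall$). Since $S_n$ is underivable, this rule has an underivable
    premiss, which we take as $S_{n+1}$.
  \item If $\Delta_n$ is empty, call $n$ a \emph{pause}. Let $A$ be the
    first formula that is not a member of any of
    $\Delta_0,\ldots,\Delta_n$ and for which $\Gamma_n\seq[\cP_n]A$ is
    underivable. Take that sequent as $S_{n+1}$. If there is no such $A$,
    let $S_{n+1}:=S_n$.
  \end{itemize}
  Steps of the first kind decrease the total size of $\Delta_n$. Hence
  there are infinitely many pauses, and every member of every $\Delta_n$
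  is eventually picked.

  The $\Gamma_n$ and the $\cP_n$ increase with $n$. Let $\Gamma_\infty$ and
  $\cP_\infty$ be their unions, and put
  \begin{gather*}
    \cR:=\Gamma_\infty\cap\cP_\infty,
    \qquad\qquad
    \cF:=\textstyle\bigcup_n\Delta_n,\\
    \cG:=\{A\mid\Gamma_n\seq[\cP_n]{[A]}
    \text{ is underivable at infinitely many pauses }n\}.
  \end{gather*}
  The set $\cP_\infty$ is syntactically consistent and contains $\cP$, so
  $\cR\subseteq\cP\cup\UP$. A literal is added to $\cP_n$ only when it is
  added to $\Gamma_n$, so $\cP_\infty\subseteq\cP\cup\cR$. The literals of
  $\Delta$ get stored, so $\lit{\Gamma,\non\Delta}\subseteq\cR$. A finite
  subset of $\cR$ lies in $\lit[\cP_n]{\Gamma_n}$ for all large $n$, and
  $(\Init_2)$ applies at no pause, so $\cR$ is finitely consistent.

  The rules $(\Store)$, $(\Select)$ and $(\Release)$ give one fact each.
  \begin{enumerate}
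  \item[(a)] \emph{If $A\in\cF$ is a literal or is $\cP_\infty$-positive,
    then $\non A\in\Gamma_\infty$, and $A$ is $\cP_\infty$-positive or
    $\cP_\infty$-negative.} This is the effect of $(\Store)$ when $A$ is
    picked.
  \item[(b)] \emph{If $\non A\in\Gamma_\infty$ and $A$ is not
    $\cP_\infty$-negative, then $A\in\cG$.} Indeed, at every large enough
    pause, $S_n$ follows from $\Gamma_n\seq[\cP_n]{[A]}$ by $(\Select)$.
  \item[(c)] \emph{If $A\in\cG$ is not $\cP_\infty$-positive, then
    $A\in\cF$.} By $(\Release)$, the sequent $\Gamma_n\seq[\cP_n]A$ is
    underivable at infinitely many pauses. If $A\notin\cF$, each of them
    chooses a formula enumerated before $A$. This is impossible, as no
    formula is chosen twice.
  \end{enumerate}
  Consequently, a member of $\cF\cup\cG$ belongs to $\cG$ if it is
  $\cP_\infty$-positive, and to $\cF$ if it is not.

  Let $\cM$ be a valuation containing $\cR\cup\cD_\cP(\cR)$. We show, by
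  induction on size, that every $A\in\cF\cup\cG$ is false in $\cM$.
  \begin{itemize}
  \item The main connective of $A$ is positive, so $A\in\cG$.

    Then $A\neq\top^+$, and $\bot^+$ is false. If $A=B\vee^+C$, both $B$
    and $C$ are in $\cG$. If $A=\exists xB$, every $\subst txB$ is in
    $\cG$. If $A=B\wedge^+C$, one of the two premisses of $(\wedge^+)$ is
    underivable at infinitely many pauses, so $B$ or $C$ is in $\cG$. In
    each case the induction hypothesis makes $A$ false.
  \item The main connective of $A$ is negative, so $A\in\cF$ and $A$ is
    picked at some step.

    Then $A\neq\top^-$, and $\bot^-$ is false. If $A=B\vee^-C$, both $B$
    and $C$ are in $\cF$. If $A=\forall xB$, some $\subst yxB$ is in $\cF$.
    If $A=B\wedge^-C$, then $B$ or $C$ is in $\cF$. Again $A$ is false.
  \item $A$ is a literal $l\notin\cP_\infty$, so $l\in\cF$.

    By (a), $\non l\in\Gamma_\infty\cap\cP_\infty=\cR\subseteq\cM$.
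  \item $A$ is a literal $l\in\cP_\infty$, so $l\in\cG$.

    Then $\cR\cup\{\non l\}$ is finitely consistent, for otherwise
    $(\Init_1)$ would derive $\Gamma_n\seq[\cP_n]{[l]}$ for all large $n$.
    In particular $l\notin\cR$, so $l\in\cP$, and
    $\non l\in\cD_\cP(\cR)\subseteq\cM$.
  \end{itemize}
  The formulae of $\Delta$ are in $\cF$, hence false. Finally, let
  $C\in\Gamma$. If $C$ is $\cP_\infty$-positive, it is a literal and
  belongs to $\cR$. If not, $\non C\in\cG$ by (b). In both cases $C$ is
  true.
\end{proof}

\section{Completeness}
\label{sec:complete}

To obtain a countermodel that respects the theory, it remains to check that
the default literals are consistent together. This is what the following
hypothesis from~\cite{FGL} provides.

\begin{definition}[Non-restricting polarisations]
  A polarisation set $\cP$ \emph{does not restrict} $\cT$ if every
  inconsistent set of literals has an inconsistent subset with at most one
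  $\cP$-negative literal.
\end{definition}

\begin{lemma}[Countermodels, non-restricting case]\label{lem:Tmodel}
  Assume that the language is countable and that $\cP$ does not restrict
  $\cT$. If $\Gamma\seq\Delta$ is underivable, some $\cT$-model refutes it.
\end{lemma}
\begin{proof}
  Take $\cR$ from Lemma~\ref{lem:main}. A finite inconsistent subset of
  $\cR\cup\cD_\cP(\cR)$ could be chosen with at most one $\cP$-negative
  literal. It would then lie in $\cR$, or in $\cR\cup\{d\}$ for a single
  $d\in\cD_\cP(\cR)$, and these sets are finitely consistent. So
  $\cR\cup\cD_\cP(\cR)$ is finitely consistent, and Lemma~\ref{lem:ext}
  extends it to the required $\cT$-model.
\end{proof}

\begin{definition}[Plain formulae and theory lemmas]
  Fix a set of predicate symbols containing exactly one symbol of each pair
  $P,\non P$. The literals built on these symbols are the \emph{atoms}.
  \emph{Plain formulae} are built from atoms with
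  $\wedge,\vee,\neg,\forall,\exists$. For a plain formula $A$, the set
  $\psi(A)$ consists of the formulae obtained by giving a sign to each
  occurrence of $\wedge$ and $\vee$, and reading $\neg$ as $\non{(\cdot)}$.
  For a finite multiset $\Delta$, the members of $\psi(\Delta)$ are
  obtained by doing so for each element.

  Identifying $\neg a$ with $\non a$ for atoms $a$, the set of \emph{theory
  lemmas} is
  \[
  \Psi_\cT:=\{l_1\vee\cdots\vee l_n\mid\non{l_1},\ldots,\non{l_n}\inc\}.
  \]
  We write $\Delta\inc A$ if every first-order structure and assignment
  that satisfy $\Psi_\cT$ and $\Delta$ satisfy $A$.
\end{definition}

The next statement is the completeness theorem of~\cite[Section~7]{FGL},
without its proviso that the sequent be safe.

\begin{theorem}[Completeness]\label{th:complete}
  Let $\cP$ be a polarisation set that does not restrict $\cT$. If
  $\Delta\inc A$, then $\seq A',\non{\Delta'}$ is derivable in \LK\ for all
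  $A'\in\psi(A)$ and $\Delta'\in\psi(\Delta)$.
\end{theorem}
\begin{proof}
  We may assume that the language is countable. Indeed, by compactness of
  first-order logic, $A$ follows from $\Delta$ and finitely many theory
  lemmas. Both hypotheses of the theorem hold in a countable fragment
  containing these formulae, and a derivation in the fragment suffices
  (Lemma~\ref{lem:frag}).

  If the sequent is underivable, some $\cT$-model $\cM$ refutes it
  (Lemma~\ref{lem:Tmodel}). Consider the structure whose elements are the
  terms, where function symbols act syntactically, and where $P$ holds of
  $(t_1,\ldots,t_n)$ when $P(t_1,\ldots,t_n)\in\cM$. Assign each variable
  to itself, so that each term denotes itself. By induction on a plain
  formula $B$ (on its number of connectives), for any $B'\in\psi(B)$, the
  formula $B$ is satisfied exactly when $B'$ is true in $\cM$. So $\Delta$
  is satisfied and $A$ is not. Every theory lemma is satisfied, because
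  $\cM$ has no finite inconsistent subset. This contradicts $\Delta\inc A$.
\end{proof}

\begin{remark}
  The remaining hypothesis was used for finite sets only, and in that form
  it is necessary. Let $\cB$ be finite, non-empty and inconsistent.
  Completeness gives a derivation of $\seq\non\cB$. Throughout it, left-hand
  sides consist of members of $\cB$, and right-hand sides of members of
  $\non\cB$. Any leaf is thus an instance of $(\Init_1)$ or $(\Init_2)$, and
  exhibits an inconsistent subset of $\cB$ with at most one $\cP$-negative
  literal.
\end{remark}

\begin{remark}
  In~\cite{FGL}, completeness is obtained by simulating natural deduction,
  which requires the whole meta-theory of Sections~2 to~6 of that paper; see
  also Farooque's thesis~\cite{Farooque}. Without a background theory, the
  direct proofs of Liang and Miller~\cite{LM24} for \textsf{LKF}, and of
  Simmons~\cite{Simmons} for intuitionistic logic, likewise begin with the
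  admissibility of cut and of general identities. The proof above contains
  no induction on derivations.
\end{remark}

\section{Cut-elimination}
\label{sec:cut}

Completeness being established, we turn to the eight cut-rules
of~\cite[Section~5]{FGL}, whose names we keep. Deducing the admissibility of
cut from soundness and cut-free completeness is a classical idea; see
Okada~\cite{Okada} for phase semantics, and Bastenhof~\cite{Bastenhof} for
its use with focusing. Here, the cuts must also be shown admissible for safe
sequents whose polarisation does restrict $\cT$. For this we need more models
than the $\cT$-models.

\subsection{Cuts on entailed literals}

The first two rules need no semantics and are not used below. We include
them, with the argument of~\cite{FGL} in condensed form, so as to cover the
whole list.

\begin{lemma}[$\cut_1$ and $\cut_2$]
  Let $l\notin\UP$ and $\lit\Gamma,\non l\inc$. If $\Gamma,l\seq\Delta$
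  (resp.\ $\Gamma,l\seq{[B]}$) is derivable, so is $\Gamma\seq\Delta$
  (resp.\ $\Gamma\seq{[B]}$).
\end{lemma}
\begin{proof}
  By induction on the derivation; the hypotheses on $l$ persist as $\Gamma$
  and $\cP$ grow. By (I2) and (I3), $\lit\Gamma,l,\cA\inc$ implies
  $\lit\Gamma,\cA\inc$. Hence each inference stays correct when $l$ is
  erased, except a $(\Select)$ that puts $\non l$ in focus. In that case
  $\non l\in\cP$, so the premiss comes from $(\Init_1)$ and
  $\lit\Gamma,l\inc$. Then $\lit\Gamma\inc$, and $(\Init_2)$ applies.
\end{proof}

\subsection{Safety and \texorpdfstring{$\cP$}{P}-models}

\begin{definition}[$\cP$-models]
  Let $\WP$ be the closure of $\UP$ under substitutions; it is closed under
  negation. A literal is \emph{strictly negative} if it is not in
  $\cP\cup\WP$. A \emph{$\cP$-model} is a valuation in which every finite
  subset with at most one strictly negative literal is consistent. In
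  particular, every $\cT$-model is a $\cP$-model.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
  No $\cP$-model refutes a derivable sequent, focused or not, whose
  polarisation set contains $\cP$.
\end{lemma}
\begin{proof}
  Let $\cM$ be a $\cP$-model, and let $\sigma$ range over the simultaneous
  substitutions with finite domain that fix the variables of $\FV\cP$. On
  finitely many literals, $\sigma$ acts as a composite of substitutions
  $\subst tx$ (first rename its domain to fresh variables). So $\sigma$
  preserves the inconsistency of finite sets, and maps $\cP\cup\UP$ into
  $\cP\cup\WP$.

  Let $S$ have polarisation set $\cQ\supseteq\cP$, and write $\sigma S$ for
  the result of applying $\sigma$ to its formulae; polarities play no role
  in refutation. We show that $\cM$ refutes no $\sigma S$, by induction on
  the derivation of $S$. Suppose that it does, and consider the last rule.
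  \begin{itemize}
  \item $(\Init_1)$, $(\Init_2)$: The image under $\sigma$ of the set
    submitted to the theory is finite, inconsistent and contained in $\cM$.
    As $\cQ\subseteq\cP\cup\UP$, no literal of $\sigma(\lit[\cQ]\Gamma)$ is
    strictly negative. The image has at most one other literal, which
    contradicts the definition of a $\cP$-model.
  \item $(\forall)$: Since $\sigma(\forall xA)$ is false, $\sigma'A$ is
    false for some $\sigma'$ that agrees with $\sigma$ except possibly at
    $x$. As $x\notin\FV{\Gamma,\Delta,\cQ}$, the substitution $\sigma'$
    fixes $\FV\cP$, and $\cM$ refutes the $\sigma'$-instance of the premiss.
    This contradicts the induction hypothesis.
  \item $(\top^+)$, $(\top^-)$: The conclusion cannot be refuted.
  \item Any other rule: By the definition of truth, $\cM$ refutes the
    $\sigma$-instance of some premiss, against the induction
    hypothesis.\qedhere
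  \end{itemize}
\end{proof}

\begin{definition}[Safety~\cite{FGL}]
  A pair $(\Gamma,\cP)$ is \emph{safe} if, for every
  $\Gamma'\supseteq\Gamma$, every consistent set $\cB$ with
  $\lit{\Gamma'}\subseteq\cB\subseteq\lit{\Gamma'}\cup\WP$, and every
  $p\in\cP$,
  \[
  \cB,\non p\inc\qquad\text{implies}\qquad\lit{\Gamma'},\non p\inc.
  \]
  This property is preserved when $\Gamma$ grows. The sequent
  $\Gamma\seq\Delta$ is \emph{safe} if $((\Gamma,\non\Delta),\cP)$ is.
\end{definition}

\begin{remark}
  Safety is a real constraint in first-order logic. Take the empty theory,
  where consistency is syntactic consistency, a literal $q(x)$, a constant
  $c$, and $\cP=\{q(c)\}$. Then $\cP$ does not restrict the theory. Yet
  $q(c)\in\WP$, and $\cB=\{q(c)\}$ shows that $\Gamma\seq\Delta$ is unsafe
  whenever $q(c)$ is not a member of $\Gamma,\non\Delta$.
\end{remark}

\begin{lemma}[Countermodels, safe case]\label{lem:Pmodel}
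  Assume that the language is countable. If $\Gamma\seq\Delta$ is safe and
  underivable, some $\cP$-model refutes it.
\end{lemma}
\begin{proof}
  Take $\cR$ from Lemma~\ref{lem:main} and a $\cT$-model
  $\cM_0\supseteq\cR$. Write $\cD:=\cD_\cP(\cR)$, and put
  \[
  \cR^*:=\cR\cup(\cM_0\cap\WP),\qquad
  \cE:=\{p\in\cP\mid\non p\notin\cD\},\qquad
  \cM:=\cR^*\cup\cE\cup\cD.
  \]
  Since $\cM$ contains $\cR\cup\cD$, it suffices to show that it is a
  $\cP$-model.

  First, $\cR^*\cup\{\non p\}$ is finitely consistent for each
  $\non p\in\cD$. Otherwise $\cB,\non p\inc$ for some finite
  $\cB\subseteq\cR^*$, which we may enlarge to contain
  $\lit{\Gamma,\non\Delta}$. The set $\cB$ is consistent, as it lies in
  $\cM_0$. For $\Gamma':=\Gamma,\non\Delta,(\cB\cap\cR)$ we have
  $\lit{\Gamma'}=\cB\cap\cR\cap\cP$, and the rest of $\cB$ lies in $\WP$
  because $\cR\subseteq\cP\cup\UP$. Safety gives
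  $(\cB\cap\cR\cap\cP),\non p\inc$, contradicting $\non p\in\cD$.

  By definition of $\cE$, every $\cT$-model containing $\cR$ contains $\cE$.
  Applying this to $\cM_0$ and to $\cT$-models extending the sets
  $\cR^*\cup\{\non p\}$, we obtain:
  \begin{center}
    $(*)$\quad a finite subset of $\cM$ with at most one literal outside
    $\cR^*\cup\cE$ is consistent.
  \end{center}

  For each literal $l$, one of $l,\non l$ is in $\cM$: in $\cR^*$ if
  $l\in\UP$, and in $\cE\cup\cD$ otherwise. If both were, $(*)$ would put
  both in $\cD\subseteq\non\cP$, which is impossible. So $\cM$ is a
  valuation.

  Finally, let $d\in\cM\setminus(\cR^*\cup\cE)$. Then $d\in\cD$, so
  $d\notin\cP$. Moreover $\cR^*$ contains neither $d$ nor $\non d$, so
  $d\notin\WP$. Thus $d$ is strictly negative, and $(*)$ shows that $\cM$ is
  a $\cP$-model.
\end{proof}

\begin{theorem}[Characterisation of derivability]\label{th:char}
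  Assume that the language is countable. Assume also that
  $\Gamma\seq\Delta$ is safe or that $\cP$ does not restrict $\cT$. Then
  $\Gamma\seq\Delta$ is derivable if and only if no $\cP$-model refutes it.
\end{theorem}
\begin{proof}
  By Lemmas~\ref{lem:sound}, \ref{lem:Pmodel} and~\ref{lem:Tmodel}.
\end{proof}

\subsection{Cuts on arbitrary formulae}

From now on the language is again of any cardinality, and $N$ denotes a
formula that is not $\cP$-positive.

\begin{theorem}[$\cut_3$, $\cut_4$, $\cut_6$, $\cut_7$ and $\cut_8$]
  \label{th:cut}
  If $\Gamma\seq\Delta$ is safe, or if $\cP$ does not restrict $\cT$, then
  in each of these rules the conclusion is derivable whenever the premisses
  are:
  \begin{gather*}
    \rl{\cut_3}{\Gamma\seq{[A]}\quad\Gamma\seq\non A,\Delta}
       {\Gamma\seq\Delta}
    \qquad
    \rl{\cut_4}{\Gamma\seq N\quad\Gamma,N\seq[\cP;N]\Delta}
       {\Gamma\seq\Delta}
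    \\[6pt]
    \rl{\cut_6}{\Gamma\seq N,\Delta\quad\Gamma,N\seq[\cP;N]\Delta}
       {\Gamma\seq\Delta}
    \qquad
    \rl{\cut_7}{\Gamma\seq A,\Delta\quad\Gamma\seq\non A,\Delta}
       {\Gamma\seq\Delta}
    \\[6pt]
    \rl{\cut_8}
       {\Gamma,l\seq[\cP;l]\Delta\quad\Gamma,\non l\seq[\cP;\non l]\Delta}
       {\Gamma\seq\Delta}
  \end{gather*}
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:frag}, we may work in a countable fragment containing
  the derivations of the two premisses. Safety and non-restriction each pass
  to the fragment, where they have fewer instances to check.

  A valuation that refutes the conclusion refutes one of the premisses,
  according to the truth value of the cut-formula. By Lemma~\ref{lem:sound},
  no $\cP$-model does so. Theorem~\ref{th:char} then gives a derivation of
  the conclusion.
\end{proof}

\begin{corollary}[$\cut_5$]
  Let $(\Gamma,\cP)$ be safe. If $\Gamma\seq N$ and
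  $\Gamma,N\seq[\cP;N]{[B]}$ are derivable, then so is $\Gamma\seq{[B]}$ or
  $\Gamma\seq{}$.
\end{corollary}
\begin{proof}
  Assume that $\Gamma\seq{}$ is underivable. We derive $\Gamma\seq{[B]}$ by
  induction on the derivation of $\Gamma,N\seq[\cP;N]{[B]}$.
  \begin{itemize}
  \item $(\wedge^+)$, $(\vee^+)$, $(\exists)$, $(\top^+)$: Use the induction
    hypothesis and the same rule.
  \item $(\Release)$: Rule $\cut_4$ gives $\Gamma\seq B$. As $B$ is not
    $\cP$-positive, $(\Release)$ applies.
  \item $(\Init_1)$: If $N$ is $\cP$-negative, then $\cP;N=\cP$ and
    $\lit{\Gamma,N}=\lit\Gamma$, so the same rule applies. If $B=N$, apply
    $(\Release)$ to $\Gamma\seq N$. In the remaining case, $N\in\UP$,
    $B\in\cP$ and $\lit\Gamma,N,\non B\inc$. The set $\lit\Gamma,N$ is
    consistent, or else $(\Init_2)$ and $\cut_4$ would derive
    $\Gamma\seq{}$. Safety gives $\lit\Gamma,\non B\inc$, and $(\Init_1)$
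    applies.\qedhere
  \end{itemize}
\end{proof}

\begin{remark}
  In~\cite{FGL}, safety is not repeated in the statement of $\cut_6$,
  $\cut_7$ and $\cut_8$, but these rules are derived there from $\cut_4$,
  which assumes it. Some hypothesis is needed. Take nullary atoms $u,p,q$
  and $\cP=\{p,q\}$, and call a set inconsistent if it is propositionally
  unsatisfiable together with $\neg u\vee p$ and $u\vee q$. Then
  $\seq u,p,q$ and $\seq\non u,p,q$ are derivable, by storing all three
  literals and selecting $q$ and $p$ respectively. But $\seq p,q$ is not,
  since $\emptyset$, $\{\non p\}$ and $\{\non q\}$ are consistent. So
  $\cut_7$ fails, and so do $\cut_6$ and $\cut_8$ with the cut-formula $u$.
\end{remark}

\section{The polarity of connectives}
\label{sec:conn}

We finish with the result for which~\cite[Section~6]{FGL} introduces the
auxiliary calculus $\mathsf{LK}^+(\cT)$. It now follows from the fact that
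truth ignores signs.

\begin{corollary}[Changing signs]
  Let $S$ and $S'$ be unfocused sequents with the same polarisation set
  $\cP$, which differ only in the signs of some occurrences of
  $\wedge,\vee,\top,\bot$, at any depth. Assume that $S'$ is safe or that
  $\cP$ does not restrict $\cT$. If $S$ is derivable, so is $S'$.
\end{corollary}
\begin{proof}
  As for Theorem~\ref{th:cut}, work in a countable fragment containing a
  derivation of $S$. The two sequents are refuted by the same valuations. By
  Lemma~\ref{lem:sound}, none of these is a $\cP$-model, and
  Theorem~\ref{th:char} applies to $S'$.
\end{proof}

\end{document}
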